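\documentclass[twoside,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\renewcommand{\H}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bpi}{\bm{\pi}}

\begin{document}

\title{On the limits of online node splitting in decision tree learning for multiclass classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The boosting analysis of the LOMtree algorithm is motivated by a contrast: its splitting objective $J$ comes with an online optimization scheme, while Shannon entropy, Gini-entropy and modified Gini-entropy had none. We study what a node can guarantee when it must route each example of an arbitrary stream before seeing its label. Let there be $k$ classes and $N$ hypotheses. For each of the three entropy-based criteria, the optimal competitive ratio is exactly $1/N$, so no scheme beats picking a hypothesis at random. For $J$, a ratio of order $1/\sqrt{\log N}$ is achievable, and it is optimal when $N$ is at most polynomial in $k$. Under the weak hypothesis assumption with edge $\gamma$, a fixed split reduces the entropy by at least $2\gamma^2$. We show that the best online guarantee is $\Theta(\gamma^2/\log\min\{k,N\})$. The logarithmic loss occurs even when a perfectly pure and balanced split exists.
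\end{abstract}

\noindent\textbf{Keywords:} multiclass classification, decision trees, online learning, lower bounds

\section{Introduction}

This paper concerns decision trees that are trained online for problems with very many classes. The LOMtree algorithm of \citet{CL15} trains each node to increase an objective $J$ that rewards pure and balanced splits. \citet{CCB16} proved that weakly maximizing $J$ in every node reduces three entropy-based criteria. They work with $J$ because it lends itself to online training, and they leave open how to optimize the three criteria online. Their theorems assume that a good split has been found for a fixed distribution. We ask how far the guarantee for a split can be extended to online operation on arbitrary streams. We answer with lower bounds that hold for every algorithm, and with algorithms that match them.

The later boosting theorems for Recall Trees \citep{DKLM17}, for trees of larger arity \citep{JCS17} and for multi-label trees \citep{MC20} also assume that each node attains a weak advantage. Hoeffding trees \citep{DH00} select splits on i.i.d.\ streams. Recent streaming algorithms \citep{TV26,Tat26} report a good split for the data already seen, without committing any example to a child. The closest framework to ours is online learning with global cost functions \citep{EKMM09}, where a convex function of accumulated vectors is minimized. A splitting objective is a convex function that must be \emph{maximized}. The best fixed action in hindsight is known to be unattainable in some other non-additive problems \citep{MTY09}. We know of no earlier competitive analysis of the four objectives studied here.

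Our lower bounds use streams made of a few i.i.d.\ blocks. The first is a stopping argument in the spirit of one-way trading \citep{EFKT01}. The second uses the familiar device of repeatedly halving the set of good hypotheses. We halve along subspaces, which also defeats algorithms that leave the hypothesis class. Our first algorithm combines random signs with the leader selection of \citet{AAFL96} and \citet{KV05}. The second has a loss that does not depend on the number of hypotheses. It turns the spectral projections of \citet{Cuc71} into an online rule, with a counting step modeled on noncommutative John--Nirenberg and good-$\lambda$ inequalities \citep{JM07,JOW18}. It also uses defensive forecasting \citep{VNTS05} and the rounding of \citet{Kri79}. Section~\ref{sec:obj} describes the model, Section~\ref{sec:main} states and proves the results, and Section~\ref{sec:con} concludes.

\section{Objective functions and their basic properties}
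\label{sec:obj}

We first define the online problem, and then record two facts used throughout.

\subsection{Objective functions and routers}

A node receives a \emph{stream} $(x_1,y_1),\dots,(x_T,y_T)$ with $x_t\in\mathcal X$ and $y_t\in\{1,\dots,k\}$. Let $\bpi=(\pi_i)$ be the vector of label frequencies. Some classes may be absent. A \emph{split} is a vector $s\in\{-1,1\}^T$, where $s_t=1$ sends example $t$ to the right child. A hypothesis $h:\mathcal X\to\{-1,1\}$ is identified with the split $(h(x_t))_t$.

Let $\beta$ be the fraction of examples sent right, and let $P_i$ be that fraction within class $i$. The LOMtree objective is
\[
J(s)=2\sum_i\pi_i|P_i-\beta|.
\]
The three criteria of \citet{CCB16} are
\[
G^e(\bpi)=\sum_i\pi_i\ln\frac1{\pi_i},\qquad
G^g(\bpi)=\sum_i\pi_i(1-\pi_i),\qquad
G^m(\bpi)=\sum_i\sqrt{\pi_i(\mathcal C-\pi_i)},
\]
where $\mathcal C>2$ is a constant. If $\bpi^+$ and $\bpi^-$ are the label frequencies in the children, the \emph{gain} of a criterion $G$ is $G(\bpi)-\beta G(\bpi^+)-(1-\beta)G(\bpi^-)$. We denote the three gains by $\Delta^e(s)$, $\Delta^g(s)$ and $\Delta^m(s)$. These gains and $J$ are non-negative continuous functions of the \emph{table} $(\pi_iP_i,\pi_i(1-P_i))_i$.

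\begin{definition}[Router]
A router is a randomized algorithm that is given a hypothesis class $\H$, the length $T$ and the frequencies $\bpi$. The stream is fixed in advance. At step $t$ the router sees $x_t$, chooses $s_t$ irrevocably, and then sees $y_t$.
\end{definition}

The decision precedes the label, as it does at prediction time. A router need not use a member of $\H$, and its running time is unrestricted.

\begin{definition}[Competitive ratio]
For $F\in\{J,\Delta^e,\Delta^g,\Delta^m\}$, let $\rho_F(k,N)$ be the supremum of all $\rho$ with the following property. For every class $\H$ of at most $N$ hypotheses, some router satisfies
\[
\E F(s)\ge\rho\max_{h\in\H}F(h)-o(1)\qquad\text{as }T\to\infty,
\]
uniformly over streams with $k$ classes.
\end{definition}

\subsection{Basic properties}

Write $\mathbf 1_i$ for the $i$th standard basis vector. Put $z_t=\mathbf 1_{y_t}-\bpi$ and $Z(s)=\frac1T\sum_ts_tz_t$. We read $0/0$ as $0$.

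\begin{lemma}
\label{lem:basic}
Every split satisfies $J(s)=\|Z(s)\|_1$ and
\[
\frac12J(s)^2\le\frac12\sum_i\frac{Z_i(s)^2}{\pi_i}\le\Delta^e(s)\le\chi:=\frac{\sum_i\pi_i(P_i-\beta)^2}{\beta(1-\beta)}.
\]
\end{lemma}

Our lower bounds use \emph{block streams} on a finite domain. Fix fractions $\lambda_j>0$ that sum to one, and laws $\mu_j$ of $(x,y)$. We require that under $\sum_j\lambda_j\mu_j$ the label is uniform on $K$ classes, each of which has positive probability in the last block. Block $j$ consists of $\lambda_jT$ (rounded) independent draws from $\mu_j$.

To make the announced frequencies exact, give the $K$ classes integer quotas that are within one of $T/K$ and sum to $T$. As soon as a class meets its quota, replace the remaining examples by any examples that complete all the quotas.

Let $q_j(x)$ be the fraction that the router sends right among the unreplaced occurrences of $x$ in block $j$. It depends only on the router's coins and on the blocks up to $j$. The \emph{ideal table} has uniform label frequencies, and sends mass $\sum_j\lambda_j\sum_x\mu_j(x,i)q_j(x)$ of class $i$ to the right.

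\begin{lemma}
\label{lem:block}
On a block stream, the expected absolute difference between $F(s)$ and the value of $F$ at the ideal table tends to $0$ as $T\to\infty$. This holds for all four objectives, uniformly over routers.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
We have $Z_i=2\pi_i(P_i-\beta)$, which gives the identity. The first inequality is Cauchy--Schwarz. The gain $\Delta^e$ is the mutual information $\sum_i\pi_i\,\mathrm{KL}(P_i\|\beta)$. The other two inequalities therefore follow from the standard bounds $2(p-\beta)^2\le\mathrm{KL}(p\|\beta)\le(p-\beta)^2/(\beta(1-\beta))$ for Bernoulli laws.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
By the law of large numbers, in probability only $o(T)$ examples are replaced, and $x$ occurs $\lambda_j\mu_j(x)T+o(T)$ times in block $j$. Sum the quantity
\[
\mathbb I[x_t=x,\ s_t=1]\,\big(\mathbb I[y_t=i]-\mu_j(i\mid x)\big)
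\]
over the unreplaced steps of block $j$. The terms are martingale differences, so the sum has second moment at most $T$. Hence the real and ideal tables differ by $o(1)$ in probability. Each objective is bounded and uniformly continuous on the compact set of tables.
\end{proof}

\section{Main theoretical results}
\label{sec:main}

Throughout, $k,N\ge2$ and $m=\lfloor\log_2\min\{k,N\}\rfloor$. The letters $c$ and $C$ denote positive absolute constants. We use the following form of the weak hypothesis assumption at a single node.

\begin{definition}[Edge]
A stream has edge $\gamma\in(0,\frac12)$ if $J(h)\ge2\gamma$ for some $h\in\H$.
\end{definition}

The first two theorems compare a router with the best hypothesis. The last two determine what the weak hypothesis assumption is worth online.

\begin{theorem}
\label{thm:criteria}
For $F\in\{\Delta^e,\Delta^g,\Delta^m\}$ we have $\rho_F(k,N)=1/N$.
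\end{theorem}

\begin{theorem}
\label{thm:J}
The LOMtree objective satisfies
\[
\frac{c}{\sqrt{\ln N}}\le\rho_J(k,N)\le\frac{C}{\sqrt m}.
\]
\end{theorem}

\begin{theorem}
\label{thm:hard}
There is a class of at most $N$ hypotheses with the following property. For every $\gamma$, every router and all sufficiently large $T$, some stream with edge $\gamma$ has
\[
\E\Delta^e(s)\le\frac{C\gamma^2}{m}\qquad\text{and}\qquad\E J(s)\le\frac{C\gamma}{\sqrt m}.
\]
If $\gamma\ge\frac14$ and $2^m$ divides $T$, the stream can be chosen so that $J(h)=1$ for some $h\in\H$.
\end{theorem}

\begin{theorem}
\label{thm:router}
For every class of at most $N$ hypotheses and every $\gamma$, there is a router with the following property. On every stream with edge $\gamma$ and length $T\ge Ck(\ln k)^2(\ln N)/\gamma^2$,
\[
\E\Delta^e(s)\ge\frac{c\gamma^2}{m}\qquad\text{and}\qquad\E J(s)\ge c\min\Big\{\frac{\gamma}{\sqrt m},\ \gamma^2\Big\}.
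\]
\end{theorem}

Theorems~\ref{thm:criteria} and~\ref{thm:J} justify the choice of $J$ for online training. Theorem~\ref{thm:hard} limits what that choice can deliver. The entropy bound of \citet{CCB16} rests on each split gaining order $\gamma^2$ per unit of node weight. Online, the best such guarantee is smaller by a factor of order $m$, for all $k$, $N$ and $\gamma$. The optimal guarantee for $J$ itself is of order $\gamma/\sqrt m$ whenever $\gamma\ge1/\sqrt m$ or $N\le k^{O(1)}$.

These losses are caused by drift. On an i.i.d.\ stream, a router can select a hypothesis on a short prefix and keep it. The gains in the proof of Theorem~\ref{thm:criteria} are exponentially small in $N$. Remark~\ref{rem:gini} shows that all three criteria lose a factor of order $m$ even when a perfect split exists.

\subsection{Properties of online vector sequences}

Theorem~\ref{thm:router} needs three tools. Unmarked norms are Euclidean for vectors and Frobenius for matrices.

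\paragraph{Aligning vectors online} Suppose that a vector $v_t$ is shown before each decision, and that we may answer with a vector instead of a sign. The next lemma competes with the best of all $2^T$ sign sequences, and loses only the square root of the logarithm of the dimension.

\begin{lemma}
\label{lem:align}
Let $d$ and $L$ be positive integers with $d<2^L$, and let $a,R>0$. Partition $\{1,\dots,T\}$ into consecutive windows $I_1,\dots,I_L$. Vectors $v_t\in\R^d$ with $\|v_t\|\le R$ arrive one at a time. There is a deterministic rule that answers with vectors $u_t$ of norm at most one such that:
\begin{enumerate}
\item given the past, $u_t$ is a continuous function of $v_t$;
\item answers in different windows are orthogonal;
\item if $\|\sum_tv_tu_t^\top\|^2\le La^2$, then $\|\sum_t\sigma_tv_t\|^2\le18L^2a^2+9LTR^2$ for all $\sigma\in\{-1,1\}^T$.
\end{enumerate}
\end{lemma}

\begin{proof}
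\emph{The rule.} We keep a positive semidefinite matrix $\Sigma_t$, with $\Sigma_0=0$, and an orthonormal family $\mathcal E_\ell\subset\R^d$ for each level $\ell\ge0$. The family $\mathcal E_0$ is the standard basis, born at time $0$. The other families start empty. Let $B_t$ have one column $2^{\ell/2}e$ for each $\ell$ and each $e\in\mathcal E_\ell$ after step $t$. Columns are listed in order of birth and padded with zero columns.

Each window has a scale $\alpha_w>0$. At a step $t\in I_w$, put
\[
r_t=\max\{\alpha_w\|B_{t-1}^\top v_t\|,\,R^2\},\qquad
\bar u_t=\frac{\alpha_wB_{t-1}^\top v_t}{r_t},\qquad
\Sigma_t=\Sigma_{t-1}+\frac{v_tv_t^\top}{r_t}.
\]
The answer $u_t$ is $\bar u_t$, placed in the $w$th of $L$ orthogonal copies of its space. This gives the first two properties.

Next we update each level $\ell\ge1$. While the compression of $\Sigma_t$ to $\mathcal E_\ell^\perp$ has an eigenvalue at least $3\ell$, we add a corresponding unit eigenvector to $\mathcal E_\ell$. Each increment of $\Sigma_t$ has operator norm at most one, so this eigenvalue is at most $3\ell+1$.

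Finally, with $S_w=\sum_{t\in I_w}v_t\bar u_t^\top$, the scales are given by
\[
\omega_1=\sqrt d,\qquad\alpha_w=a/\omega_w,\qquad\omega_{w+1}=\omega_w(1+\|S_w\|/a).
\]

\emph{Each level pays for the next.} Fix $t$ and $\ell$. For $e\in\mathcal E_\ell$ born at time $t_e$, put $g_e=(\Sigma_t-\Sigma_{t_e})e$. List $\mathcal E_\ell$ in order of birth and complete it to an orthonormal basis. In this basis, let $M$ have diagonal entries $e^\top\Sigma_{t_e}e$ for $e\in\mathcal E_\ell$, agree with $\Sigma_t$ on the block of $\mathcal E_\ell^\perp$, and vanish elsewhere. Then $M\preceq(3\ell+1)I$.

Since $e$ was an eigenvector of the compression at its birth, $f^\top\Sigma_{t_e}e=0$ for every later basis vector $f$. So in column $e$ of $\Sigma_t-M$, the entries on and below the diagonal are coordinates of $g_e$. By symmetry,
\[
\|\Sigma_t-M\|^2\le2\sum_{e\in\mathcal E_\ell}\|g_e\|^2.
\]
Every $f\in\mathcal E_{\ell+1}$ has $f^\top\Sigma_tf\ge3\ell+3$, and hence $f^\top(\Sigma_t-M)f\ge2$. These vectors are orthonormal, so $4|\mathcal E_{\ell+1}|\le\|\Sigma_t-M\|^2$. We combine the two inequalities, multiply by $2^{\ell-1}$ and sum over $\ell$:
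\[
\|B_t\|^2-d\le\sum_\ell2^\ell\sum_{e\in\mathcal E_\ell}\|g_e\|^2=\Big\|\sum_{t'\le t}\frac{v_{t'}v_{t'}^\top}{r_{t'}}B_{t'-1}\Big\|^2.
\]
At the end of window $w$, the last matrix equals $\sum_{w'\le w}S_{w'}/\alpha_{w'}$. The value $B^{(w)}$ of $B_t$ at that time therefore satisfies
\begin{equation}
\label{eq:B}
\|B^{(w)}\|\le\sqrt d+\sum_{w'\le w}\|S_{w'}\|/\alpha_{w'}=\omega_{w+1}.
\end{equation}

\emph{The third property.} Assume $\sum_w\|S_w\|^2\le La^2$, so that $\sum_w\|S_w\|\le La$. By the AM--GM inequality, $\omega_{L+1}\le2^L\sqrt d$. Then \eqref{eq:B} gives $\|B_T\|^2<2^{3L}$. So level $3L$ is empty, and $\Sigma_T\preceq9L\,I$.

For $t\in I_w$ we have $r_t\le R^2+\alpha_wv_t^\top B_{t-1}\bar u_t$. Here $B_{t-1}$ can be replaced by $B^{(w)}$, because $\bar u_t$ vanishes on later columns. By \eqref{eq:B},
\[
\sum_tr_t\le TR^2+\sum_w\alpha_w\langle B^{(w)},S_w\rangle\le TR^2+\sum_w(a+\|S_w\|)\|S_w\|\le TR^2+2La^2.
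\]
For every unit vector $f$, Cauchy--Schwarz gives $(\sum_t|f^\top v_t|)^2\le(\sum_tr_t)\,f^\top\Sigma_Tf$. The claim follows.
\end{proof}

\paragraph{Forecasting the labels} A router does not see the label in advance, so it feeds forecasts to the rule above. The next lemma is a form of defensive forecasting \citep{VNTS05}.

\begin{lemma}
\label{lem:forecast}
Let $T\ge\Lambda:=\ln(2N+2)$, and let $\mathbb B\subset\R^d$ be the closed ball of radius $R$ about the origin. At step $t$ we are given $x_t$ and a continuous map $u_t(\cdot)$ from $\mathbb B$ to a Euclidean unit ball. We choose $v_t\in\mathbb B$ and then see an arbitrary $\zeta_t\in\mathbb B$. A deterministic choice ensures that
\[
\Big\|\sum_t(\zeta_t-v_t)u_t(v_t)^\top\Big\|\qquad\text{and}\qquad\max_{h\in\H}\Big\|\sum_t(\zeta_t-v_t)h(x_t)\Big\|
\]
are both at most $\varepsilon:=6R\sqrt{T\Lambda}$.
\end{lemma}

\begin{proof}
Let $M^j$ range over the current values of these at most $N+1$ sums. Put $\delta=\sqrt{\Lambda/T}$, $\eta=\delta/(2R)$ and $\Psi=\sum_j\cosh(\eta\|M^j\|)$. The first-order change of $\Psi$ at step $t$ has the form $\langle\zeta_t-v_t,D_t(v_t)\rangle$, where $D_t$ is a known continuous map. By Brouwer's theorem, the map $v\mapsto\mathrm{Proj}_{\mathbb B}(v+D_t(v))$ has a fixed point. Taking it as $v_t$ makes the first-order change non-positive for every $\zeta_t\in\mathbb B$.

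The Hessian of $\cosh\|x\|$ is at most $\cosh\|x\|$ times the identity, and each $\eta M^j$ moves by at most $\delta\le1$. So one step multiplies $\Psi$ by at most $1+\delta^2e^\delta/2\le e^{2\delta^2}$. At the end, $\eta\|M^j\|\le\Lambda+2\delta^2T=3\Lambda$ for every $j$.
\end{proof}

\paragraph{Rounding vectors to signs} The rounding of \citet{Kri79} can be carried out online.

\begin{lemma}
\label{lem:round}
Let $u_1,\dots,u_T$ be a fixed sequence of vectors of norm at most one, revealed one at a time. One can draw signs $s_t$ online so that $\E|\sum_tc_ts_t|\ge\frac12\|\sum_tc_tu_t\|$ for all real numbers $c_1,\dots,c_T$.
\end{lemma}

\begin{proof}
Pad each $u_t$ to a unit vector with a fresh coordinate. This cannot decrease the right side. Let $\kappa=\ln(1+\sqrt2)$, so that $\sinh\kappa=1$, and define
\[
\Phi_\pm(u)=\bigoplus_{n\ge0}(\pm1)^n\sqrt{\frac{\kappa^{2n+1}}{(2n+1)!}}\;u^{\otimes(2n+1)}.
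\]
Both maps send unit vectors to unit vectors, and $\langle\Phi_+(u),\Phi_-(f)\rangle=\sin(\kappa\langle u,f\rangle)$. Let $\xi$ be a centered Gaussian process whose covariance is the inner product. Put $s_t=\operatorname{sign}\xi(\Phi_+(u_t))$, sampling each value conditionally on the earlier ones. For a unit vector $f$,
\[
\E\big[s_t\operatorname{sign}\xi(\Phi_-(f))\big]=\frac2\pi\arcsin\sin(\kappa\langle u_t,f\rangle)=\frac{2\kappa}\pi\langle u_t,f\rangle.
\]
Take $f$ in the direction of $\sum_tc_tu_t$, and note that $2\kappa/\pi>\frac12$.
\end{proof}

\subsection{Proofs of the main theorems}

\begin{proof}[Proof of Theorem~\ref{thm:criteria}]
Gains are non-negative, so following one uniformly random hypothesis achieves the ratio $1/N$.

For the converse we use two classes and the domain $\{0,1,\dots,N,\infty\}$. For $1\le j\le N$, the hypothesis $h_j$ sends only $x=j$ to the right. Fix a small $\eta>0$. Implied constants may depend on $N$ and on the criterion.

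The \emph{bias} of a label distribution is the probability of the first class minus that of the second. Scenario $r\in\{1,\dots,N\}$ is the block stream with blocks $0,1,\dots,r,\infty$, in this order. Block $j$ has $x=j$, length $\lambda_j$ and bias $\delta_j$, where
\[
(\lambda_0,\delta_0)=(\tfrac12,0),\qquad(\lambda_j,\delta_j)=(\eta^j,\eta^{N+1-j})\quad(1\le j\le r).
\]
The last block takes the remaining length $\lambda_\infty\ge\frac14$ and has bias $\delta_\infty=-r\eta^{N+1}/\lambda_\infty$. Thus $\sum_j\lambda_j\delta_j=0$, and all biases are $O(\eta)$. The numbers $d_j=\lambda_j\delta_j^2$ satisfy $d_j=O(\eta)\,d_r$ for every block $j\ne r$ of this scenario.

As a function of the bias $b$, each criterion equals $G_0-\kappa b^2+O(b^4)$ for some constants $G_0$ and $\kappa>0$. In the ideal table $\beta=\sum_j\lambda_jq_j$, and the children have biases $a/\beta$ and $-a/(1-\beta)$, where $a=\sum_j\lambda_j\delta_j(q_j-\beta)$. Both biases are averages of the $\delta_j$. The ideal gain is therefore
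\[
(1+O(\eta))\,\frac{\kappa a^2}{\beta(1-\beta)}.
\]
For $h_r$ this is $(1+O(\eta))\kappa d_r$. For the router, put $\xi_j=\lambda_j(q_j-\beta)^2/(\beta(1-\beta))$. Since $q_j\in[0,1]$, we have $\sum_j\xi_j\le1$. Also $|a|/\sqrt{\beta(1-\beta)}\le\sum_j\sqrt{d_j\xi_j}$, so the router's ideal gain is at most $\kappa d_r(\xi_r+O(\sqrt\eta))$. Write $\xi^{(r)}$ for the value of $\xi_r$ in scenario $r$. By Lemma~\ref{lem:block}, a router with ratio $\rho$ satisfies
\begin{equation}
\label{eq:xi}
\E\xi^{(r)}\ge\rho-O(\sqrt\eta)-o(1)\qquad\text{for every }r.
\end{equation}

Run all scenarios with the same coins and the same examples in their common blocks. Then $q_0,\dots,q_r$ agree in scenarios $r,\dots,N$. Exchanging the children if necessary, assume $q_0\le\frac12$. Then $1-\beta\ge\frac14$ in every scenario. Let $r_*$ be the first index $r\ge1$ with $q_r>\sqrt\eta$, or $N+1$ if there is none.
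\begin{itemize}
\item If $r<r_*$, we use $\beta\ge\lambda_rq_r$ to get $\xi^{(r)}\le4\lambda_r\max\{q_r,\beta\}^2/\beta\le4\max\{q_r,\lambda_r\}\le4\sqrt\eta$.
\item If $r>r_*$, then $\beta\ge\lambda_{r_*}\sqrt\eta$, so $\xi^{(r)}\le4\lambda_r/\beta\le4\sqrt\eta$.
\end{itemize}
Hence $\sum_r\xi^{(r)}\le1+4N\sqrt\eta$. Sum \eqref{eq:xi} over $r$, let $T\to\infty$, and then let $\eta\to0$. This gives $N\rho\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:J}]
The upper bound follows from Theorem~\ref{thm:hard}, proved below, with $\gamma=\frac14$. For the lower bound let $n=\lceil2\log_2N\rceil+4$.

We divide time into stages $r=1,2,\dots$. Each hypothesis $h$ divides stage $r$ into consecutive \emph{runs}. A run is completed as soon as the sum of $h(x_t)z_t$ over it has $\ell_1$-norm at least $2^r$. The stage ends when some hypothesis completes $n$ runs in it. Stages and runs depend only on the stream.

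Since $\|z_t\|_1\le2$, the sum over any run of stage $r$ has norm at most $2^{r+1}$. If $r^*$ is the last stage that begins, then
\begin{equation}
\label{eq:opt}
T\max_hJ(h)\le n2^{r^*+2}.
\end{equation}

At the start of each stage, the router draws independent integers $p_h\ge0$ with $\Pr(p_h\ge j)=2^{-j}$. The \emph{score} of $h$ is $p_h$ plus the number of runs it has completed in the stage. Every run also receives an independent uniform sign. At each step the router takes a hypothesis $h$ of highest score, with a fixed rule for ties. It outputs $h(x_t)$ times the sign of the current run of $h$.

Consider a completed stage, and process simultaneous completions in a fixed order. Take a completion by $h$. Let $j$ be its previous number of completed runs, and let $M$ be the highest score of the other hypotheses at that moment. The top score rises by one exactly when $p_h+j\ge M$. Call the run \emph{won} if $p_h+j\ge M+1$. Scores never decrease, so a won run was followed from start to finish.

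The variable $M$ is independent of $p_h$. Hence the probability of a win is at least half the probability of a rise. The total rise in the stage lies between $n-\max_hp_h$ and $n$, and $\E\max_hp_h\le\log_2N+2\le n/2$. So the number $W$ of won runs satisfies $W\le n$ and $\E W\ge n/4$. It follows that $\E\sqrt W\ge\sqrt n/4$.

Given all the integers $p_h$, the vector $TZ(s)$ is a sum of fixed vectors $a_\nu$ with independent signs. Khintchine's inequality with constant $1/\sqrt2$ \citep{Sza76}, followed by Minkowski's inequality, bounds its expected $\ell_1$-norm from below by
\[
\frac1{\sqrt2}\sum_i\Big(\sum_\nu a_{\nu,i}^2\Big)^{1/2}\ge\frac1{\sqrt2}\Big(\sum_\nu\|a_\nu\|_1^2\Big)^{1/2}.
\]
If $r^*\ge2$, the won runs of stage $r^*-1$ give $T\,\E J(s)\ge2^{r^*-1}\sqrt n/(4\sqrt2)$. If $r^*=1$, then \eqref{eq:opt} gives $\max_hJ(h)\le8n/T$. In both cases,
\begin{equation}
\label{eq:leader}
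\E J(s)\ge\frac{\max_hJ(h)-8n/T}{32\sqrt{2n}}.\qedhere
\end{equation}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
\emph{The stream.} Let $K=2^m$. Identify both the domain and a set of $K$ labels with $\mathbb F_2^m$. The hypotheses are the parities $h_a(x)=(-1)^{a\cdot x}$ with $a\ne0$. Draw subspaces $\mathbb F_2^m=V_1\supset V_2\supset\dots\supset V_m=\{0,a^*\}$, each a uniformly random hyperplane of the previous one. Put $\theta=\min\{1,4\gamma\}$.

There are $m$ blocks of equal length. In block $j$ the label $y$ is uniform. With probability $\theta$ the point $x$ is uniform on $y+V_j^\perp$, and otherwise it is uniform on $\mathbb F_2^m$. Replacement examples have $x=y$. We apply Lemma~\ref{lem:block} conditionally on the subspaces.

Since $a^*$ lies in every $V_j$, we have $J(h_{a^*})\to\theta>2\gamma$ in probability. If $\theta=1$ and $K$ divides $T$, then $J(h_{a^*})=1$ always.

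\emph{The router's table.} In this proof, norms of functions are taken in $L^2$ of the uniform measure. Let $\beta_j$ be the mean of $q_j$, and let $\hat q_j(a)$ be its Fourier coefficients. In the ideal table, block $j$ sends class $y$ right with probability $\beta_j+\theta g_j(y)$, where
\[
g_j=\sum_{a\in V_j\setminus\{0\}}\hat q_j(a)h_a.
\]
Put $b_j=\beta_j(1-\beta_j)$ and $B=\sum_jb_j$. Since $q_j$ takes values in $[0,1]$, we have $\|g_j\|^2\le b_j$, and $|\hat q_j(a)|\le2b_j$ for $a\ne0$. By concavity, $B\le m\beta(1-\beta)$.

Let $\Pi_l$ be the projection onto the parities indexed by $V_l$, and let $U_d=\sum_{j\le m-d}\|\Pi_{j+d}\,g_j\|^2$. We have $\langle g_j,g_{j+d}\rangle=\langle\Pi_{j+d}\,g_j,g_{j+d}\rangle$. So Cauchy--Schwarz gives, for the ideal table,
\begin{equation}
\label{eq:chi}
\chi=\frac{\theta^2\|\sum_jg_j\|^2}{m^2\beta(1-\beta)}\le\frac{\theta^2}m\Big(1+2\sum_{d\ge1}\sqrt{U_d/B}\Big).
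\end{equation}
The denominator $B$ is random, because the router may choose a very unbalanced split.

\emph{Bounding $\E(U_d/B)$.} Fix $d\ge1$. Let $\mathcal F_j$ be generated by the router's coins, the subspaces $V_1,\dots,V_j$ and the first $j$ blocks. Given $\mathcal F_j$, the function $g_j$ is fixed, and $V_{j+d}$ is a uniform subspace of $V_j$ of codimension $d$.

The indicators of the events $a\in V_{j+d}$, for $a\in V_j\setminus\{0\}$, then have mean at most $2^{-d}$. Their sum is constant. All pairs have the same covariance, because linear automorphisms of $V_j$ act transitively on pairs of distinct nonzero vectors. This covariance is therefore non-positive. It follows that $\|\Pi_{j+d}\,g_j\|^2$ has conditional mean at most $2^{-d}b_j$, and that its deviation $X_j$ from this mean satisfies
\[
\E[X_j^2\mid\mathcal F_j]\le2^{-d}\sum_{a\ne0}\hat q_j(a)^4\le4\cdot2^{-d}b_j^3.
\]
For $\tau\in\{2^n:n\in\mathbb Z\}$, let $M_\tau=\sum_{j\le m-d}X_j\,\mathbb I[b_1+\dots+b_j\le\tau]$. The variable $X_j$ is $\mathcal F_{j+d}$-measurable, so terms at least $d$ apart are orthogonal. Hence $\E M_\tau^2\le8d\,2^{-d}\min\{\tau^3,\tau\}$. On the event $\tau/2<B\le\tau$ we have $U_d\le2^{-d}B+M_\tau$. Therefore
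\[
\E\frac{U_d}B\le2^{-d}+\sum_\tau\frac2\tau\,\E|M_\tau|\le2^{-d}+2\sqrt{8d\,2^{-d}}\sum_\tau\min\{\tau^{1/2},\tau^{-1/2}\}\le C\sqrt{d\,2^{-d}}.
\]

\emph{Conclusion.} By \eqref{eq:chi} and Jensen's inequality, $\E\chi\le C\theta^2/m$. Lemmas~\ref{lem:basic} and~\ref{lem:block} give $\E\Delta^e(s)\le C\gamma^2/m+o(1)$, where the expectation includes the stream. The stream has edge $\gamma$ with probability tending to one. So for large $T$, some fixed stream with edge $\gamma$ satisfies the first bound. On that stream, Lemma~\ref{lem:basic} gives $\E J(s)\le(2\E\Delta^e(s))^{1/2}$, which is the second bound.
\end{proof}

\begin{remark}
\label{rem:gini}
The same construction applies to the other two criteria. With uniform labels, $\Delta^g=\chi/K$. The second derivative of $\sqrt{p(\mathcal C-p)}$ is comparable to that of $\sqrt p$ on $(0,1]$, with constants depending on $\mathcal C$. So its distance below its tangent at $1/K$ is comparable to $\sqrt K(\sqrt p-\sqrt{1/K})^2$. Hence $\Delta^m=O(\sqrt K\chi)$, and this order is attained when all frequencies in the children are at most $2/K$. The hypothesis $h_{a^*}$ has such frequencies and has $\chi=\theta^2$. For each of the three criteria, every router thus obtains only an $O(1/m)$ fraction of the gain of $h_{a^*}$.
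\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:router}]
If $N\le k$, then \eqref{eq:leader} gives $\E J(s)\ge c\gamma/\sqrt m$, and Lemma~\ref{lem:basic} gives the entropy bound. So assume $N>k$, and set
\begin{gather*}
L=2\lceil\log_2k\rceil+3,\qquad d=kL<2^L,\qquad R^2=2k,\qquad\tau=2T/L,\qquad\nu_i=\pi_i+1/k,\\
D=4+2\gamma\sqrt L,\qquad\Gamma=\gamma T/\sqrt D,\qquad a=\Gamma/(8L).
\end{gather*}
Here $L$ is of order $m$. The assumption on $T$ ensures that $T\ge2kL$, and that Lemma~\ref{lem:forecast} applies with $\varepsilon\le\Gamma/(16\sqrt L)$. Divide time into $L$ windows $I_w$ of length at most $T/L+1$.

\emph{The router.} Call an example of class $i$ in window $w$ \emph{surplus} if class $i$ has already occurred at least $\pi_i|I_w|$ times in that window. Put $z'_t=-\bpi$ for surplus examples and $z'_t=z_t$ otherwise. The router will produce vectors $u_t$ by Lemma~\ref{lem:align}. Define
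\[
A_{iw}=\Big\|\sum_{t\in I_w}z'_{t,i}u_t\Big\|,\qquad A_i=\Big(\sum_wA_{iw}^2\Big)^{1/2},\qquad A=\sum_iA_i.
\]
The truncation ensures that $A_{iw}\le2\pi_i|I_w|+1\le\tau\nu_i$.

The \emph{rank} of class $i$ in window $w$ is the least integer $j\ge0$ with $(\sum_{w'<w}A_{iw'}^2)^{1/2}\le2^j\tau\nu_i$. Ranks are less than $L$, and they are known when the window starts. Index the coordinates of $\R^d$ by pairs $(i,j)$. Let $\zeta_t$ have entry $z'_{t,i}/\sqrt{2^j\nu_i}$ at $(i,j)$ if $j$ is the current rank of $i$, and zero otherwise. Then $\|\zeta_t\|\le R$. The ranks discount classes that have already gained a lot, which will turn a Euclidean guarantee into an $\ell_1$ guarantee.

At step $t$, the router forecasts $\zeta_t$ by $v_t$ using Lemma~\ref{lem:forecast}, and obtains $u_t$ from $v_t$ using Lemma~\ref{lem:align}. These vectors depend only on the stream. For $t\in I_w$, it draws $s_t$ by applying Lemma~\ref{lem:round} to $(u_t\oplus\mathbf 1_w)/\sqrt2$, where $\mathbf 1_w\in\R^L$.

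\emph{The gain of one class.} Put $b_i^2=\sum_w(\sum_{t\in I_w}z_{t,i})^2$. Window $w$ contains at most $|\sum_{t\in I_w}z_{t,i}|$ surplus examples of class $i$. Answers in different windows are orthogonal, so $\|\sum_tz_{t,i}u_t\|\ge A_i-b_i$. Lemma~\ref{lem:round} gives
\begin{equation}
\label{eq:row}
T\,\E|Z_i(s)|\ge\frac14\Big(\Big\|\sum_tz_{t,i}u_t\Big\|+b_i\Big)\ge\frac14\max\{A_i,b_i\}.
\end{equation}
If $A$ or $\sum_ib_i$ is at least $\gamma T/\sqrt L$, then $\E J(s)\ge\gamma/(4\sqrt L)$, and both claims follow from Lemma~\ref{lem:basic}. From now on assume that both are smaller.

\emph{A lower bound on the alignment.} There are at most $\sqrt L\sum_ib_i<\gamma T$ surplus examples. So some $h\in\H$ has $\|\sum_th(x_t)z'_t\|_1\ge\gamma T$. Let $j_i$ be the largest rank taken by class $i$. If $j_i\ge1$, then $A_i>2^{j_i-1}\tau\nu_i$, and so
\begin{equation}
\label{eq:rank}
\sum_{j\le j_i}2^j\nu_i\le4A_i/\tau.
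\end{equation}
Since $\sum_i\nu_i=2$, it follows that $\sum_i\sum_{j\le j_i}2^j\nu_i\le2+4A/\tau\le D$. The triangle inequality and Cauchy--Schwarz now give $\|\sum_th(x_t)\zeta_t\|\ge\Gamma$. By Lemma~\ref{lem:forecast}, $\|\sum_th(x_t)v_t\|\ge3\Gamma/4$.

On the other hand,
\[
18L^2a^2+9LTR^2\le\tfrac9{32}\Gamma^2+\tfrac14L\varepsilon^2<(3\Gamma/4)^2.
\]
So Lemma~\ref{lem:align} forces $\|\sum_tv_tu_t^\top\|>\sqrt L\,a=\Gamma/(8\sqrt L)$. Using Lemma~\ref{lem:forecast} again,
\begin{equation}
\label{eq:Q}
Q:=\Big\|\sum_t\zeta_tu_t^\top\Big\|^2\ge\frac{\Gamma^2}{256L}=\frac{\gamma^2T^2}{256LD}.
\end{equation}

\emph{The bound on $J$.} Let $Q_{ij}$ be the sum of $A_{iw}^2$ over the windows in which class $i$ has rank $j$. Then $Q=\sum_{i,j}Q_{ij}/(2^j\nu_i)$. By the definition of rank,
\[
Q_{ij}\le(2^j\tau\nu_i)^2+(\tau\nu_i)^2\le2(2^j\tau\nu_i)^2.
\]
If $j_i=0$, class $i$ contributes $A_i^2/\nu_i\le\sqrt2\,\tau A_i$ to $Q$. If $j_i\ge1$, it contributes at most $8\tau A_i$, by \eqref{eq:rank}. Thus $Q\le8\tau A$. By \eqref{eq:row} and \eqref{eq:Q},
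\[
\E J(s)\ge\frac A{4T}\ge\frac{Q}{32\tau T}\ge\frac{c\gamma^2}{4+2\gamma\sqrt L}.
\]
This is the second claim.

\emph{The bound on the entropy.} If $\gamma\sqrt L\ge1$, the first claim follows from the second and Lemma~\ref{lem:basic}. Otherwise $D\le6$. Then Lemma~\ref{lem:basic}, \eqref{eq:row} and \eqref{eq:Q} give
\[
\E\Delta^e(s)\ge\frac12\sum_i\frac{(\E|Z_i(s)|)^2}{\pi_i}\ge\frac1{32T^2}\sum_i\frac{A_i^2}{\nu_i}\ge\frac Q{32T^2}\ge\frac{c\gamma^2}L.\qedhere
\]
\end{proof}

\section{Conclusions}
\label{sec:con}

On arbitrary streams, the three entropy-based criteria admit no better competitive ratio than a random choice of hypothesis, while the LOMtree objective does. Under the weak hypothesis assumption, online operation reduces the guaranteed entropy gain of a split by a factor of order exactly $\log\min\{k,N\}$.

Several questions remain open. Our bounds for $J$ do not match when $N$ is superpolynomial in $k$ and $\gamma$ is much smaller than $1/\sqrt{\log k}$. Our routers use the label frequencies, and the router of Theorem~\ref{thm:router} solves a fixed-point problem at each step, so we do not claim that it is efficient. Finally, the results concern one node, and they do not determine the smallest size of a whole tree grown online.

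\end{document}
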